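\documentclass[twocolumn,english]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remrk}{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Performance Guarantee for Geometric Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank matrix completion asks for a matrix of prescribed rank that agrees with a given set of entries. Dai, Kerman and Milenkovic proposed to search for its column space by minimizing a geometric objective function. For rank-one matrices with arbitrary sampling, and for fully sampled matrices of arbitrary rank, they proved that almost every initial point is joined to a global minimizer by a descent path. We give a short elementary proof of this theorem, valid for every initial point. After one singular value decomposition, each column of the initial matrix is moved along a line segment and normalized. Along the resulting path the objective function is a sum of fractions with constant nonnegative numerators and increasing denominators. The proof requires no geodesics, gradients or probability.
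\end{abstract}

\section{Introduction}

Data matrices in signal processing often have low rank, and often only some of their entries can be measured. Low-rank matrix completion is the task of supplying the others. Recovery guarantees are known for nuclear norm minimization \cite{CR}, for spectral methods followed by local search \cite{KMO}, and for regularized matrix factorization \cite{GLM}. These results assume incoherence and random sampling. For unfavorable sampling patterns, factorization can have exponentially many spurious local minimizers even in rank one \cite{YZLS}.

Dai, Kerman and Milenkovic \cite{DKM} obtained a guarantee that needs neither assumption. Their objective function $f_G$ measures the angles between a candidate column space and the possible completions of the observed columns. Their main result \cite[Theorem 2]{DKM} covers two scenarios: rank one with arbitrary sampling, and full sampling with arbitrary rank. In both, with probability one, a random initial point that is not already optimal is joined to a global minimizer by a path along which $f_G$ has negative derivative.

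The proof in \cite{DKM} is infinitesimal. It uses a normalized line segment in the first scenario. In the second, it uses a lemma on Grassmann geodesics and a formula for the Riemannian gradient. Each computation gives the sign of the derivative at the initial point under two nondegeneracy assumptions. These assumptions are justified by the distribution of principal angles, and a continuation argument carries them along the path.

Later work is also relevant, because in both scenarios $f_G$ is a constant minus a block Rayleigh quotient. For such functions, Venturi, Bandeira and Bruna \cite{VBB} construct weakly monotone paths from arbitrary initial points by concatenating several arcs. Alimisis and Vandereycken \cite[Proposition 8]{AV} use the CS decomposition to bound the derivative along the geodesic to a minimizer, provided that all principal angles are less than $\pi/2$. For full sampling, Pitaval, Dai and Tirkkonen \cite{PDT} prove convergence of the gradient flow. Closest to our computation is the observation of Ahn and Suarez \cite[Section 3.1]{AS} that the fully sampled cost is a weighted sum of squared sines of principal angles. Combined with the formula for geodesics, it offers another route to the second scenario.

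Our contributions are the following.
\begin{enumerate}
\item We prove the theorem with one path and one identity, equation \eqref{eq:key}, which takes a single line to check in each scenario. The ingredients are familiar. The normalized segment is the rank-one path of \cite{DKM}, the choice of bases is the classical construction of principal vectors \cite{BG}, and at $t=0$ the fully sampled identity is the formula of \cite{AS}. The simplification comes from applying the segment to each pair of principal vectors and evaluating $f_G$ exactly on the whole path. The geodesic lemma, the gradient formula, both assumptions, the probabilistic step and the continuation argument are then unnecessary.
\item We obtain the conclusion, including the strict inequality, for \emph{every} initial point. Principal angles equal to $0$ or $\pi/2$ need no separate treatment.
\item We add short proofs of two accompanying facts: the closure theorem of \cite{DKM}, and the convergence of $f_G$ to zero along the gradient flow. Neither is used in the main proof.
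\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:metric} defines the geometric objective. The main theorem and its complete proof are in Section~\ref{sec:guarantee}. Section~\ref{sec:conclusion} concludes, and the Appendix proves the two accompanying facts.

\section{Consistent Completion and Preliminaries}\label{sec:prelim}

Let $\bm X\in\mathbb R^{m\times n}$ have known rank $r\ge1$, and let its entries be observed on $\Omega\subset[m]\times[n]$, where $[k]=\{1,\dots,k\}$. Write $\bm x_i$ for the $i$th column of $\bm X$ and $\Omega_i\subset[m]$ for its observed positions. Let $\mathcal P_{\Omega,i}$ set the entries of a vector outside $\Omega_i$ to zero, and put $\bm x_{\Omega,i}=\mathcal P_{\Omega,i}(\bm x_i)$. Vector norms are Euclidean.

Candidate column spaces are represented by elements of
\[
\mathcal U_{m,r}=\{\bm U\in\mathbb R^{m\times r}:\ \bm U^T\bm U=\bm I_r\}.
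\]
The candidates consistent with the $i$th observed column form the set
\[
\mathcal U_{F,i}=\{\bm U\in\mathcal U_{m,r}:\ \bm x_{\Omega,i}\in\mathcal P_{\Omega,i}(\spn(\bm U))\}.
\]
Their intersection $\mathcal U_F=\bigcap_i\mathcal U_{F,i}$ is the zero set of the least-squares error in the Frobenius norm.

\section{The Geometric Metric}\label{sec:metric}

The following definitions are from \cite{DKM}. Let $\mathcal I=\{i:\bm x_{\Omega,i}\ne\bm0\}$. For $i\in\mathcal I$, put $\bar{\bm x}_i=\bm x_{\Omega,i}/\|\bm x_{\Omega,i}\|$, and let $\bm B_i$ be the matrix whose columns are $\bar{\bm x}_i$ and the standard basis vectors $\bm e_k$ with $k\notin\Omega_i$. These columns are orthonormal, and their span contains $\bm x_i$. Define
\[
f_{G,i}(\bm U)=1-\lambda_{\max}^2(\bm B_i^T\bm U),\qquad
f_G=\sum_{i\in\mathcal I}f_{G,i},
\]
where $\lambda_{\max}$ is the largest singular value. Columns outside $\mathcal I$ contribute zero.

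These functions are continuous and nonnegative on $\mathcal U_{m,r}$. They are unchanged when $\bm U$ is multiplied on the right by an orthogonal matrix. Denote the zero sets of $f_{G,i}$ and $f_G$ by $\mathcal U_{G,i}$ and $\mathcal U_G$. The next result, whose first assertion is \cite[Theorem 1]{DKM}, relates them to consistent completions.

\begin{thm}\label{thm:closure}
For every $i\in\mathcal I$, one has $\mathcal U_{G,i}=\overline{\mathcal U_{F,i}}$. If $r=1$ or $\Omega=[m]\times[n]$, then also $\mathcal U_G=\overline{\mathcal U_F}$.
\end{thm}

Appendix~\ref{app:closure} contains the proof. The arXiv version of \cite{DKM} asserts the second equality for all $r$ and $\Omega$, but some restriction is needed.

\emph{Example 1:} Let $m=3$ and $n=r=2$, with observed columns $[0,0,1]^T$ and $[1,0,?]^T$. The only consistent column space is $\spn(\bm e_1,\bm e_3)$. However, $\bm e_3$ lies in both $\spn(\bm B_1)$ and $\spn(\bm B_2)$, so $[\bm e_2,\bm e_3]\in\mathcal U_G\setminus\overline{\mathcal U_F}$.

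\section{Performance Guarantees}\label{sec:guarantee}

The following is \cite[Theorem 2]{DKM}, with an arbitrary initial point in place of a random one.

\begin{thm}\label{thm:main}
Assume one of the following:
\begin{enumerate}
\item \emph{(rank one)} $r=1$, and $\Omega$ is arbitrary;
\item \emph{(full sampling)} $\Omega=[m]\times[n]$, and $r$ is arbitrary.
\end{enumerate}
For every $\bm U_0\in\mathcal U_{m,r}$ there is a smooth path $\bm U:[0,1]\to\mathcal U_{m,r}$ with $\bm U(0)=\bm U_0$, $\bm U(1)\in\mathcal U_G$, and
\[
\frac{d}{dt}f_G(\bm U(t))\le0\qquad\text{for all }t\in(0,1).
\]
If $\bm U_0\in\mathcal U_G$, equality holds throughout. Otherwise the inequality is strict at every $t\in(0,1)$.
\end{thm}

In particular, every local minimizer of $f_G$ is global in these two scenarios.

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textbf{The path.}
Let $\bm Y\in\mathcal U_{m,r}$ span the column space of $\bm X$. Take a singular value decomposition $\bm Y^T\bm U_0=\bm Q_1\bm\Lambda\bm Q_2^T$, and replace $\bm Y$ and $\bm U_0$ by $\bm Y\bm Q_1$ and $\bm U_0\bm Q_2$. This loses no generality, since multiplying a path on the right by $\bm Q_2^T$ restores the initial point and preserves $f_G$. We now have
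\[
\bm Y^T\bm U_0=\diag(\lambda_1,\dots,\lambda_r),\qquad 0\le\lambda_j\le1.
\]
Let $\bm u_j$ and $\bm y_j$ be the columns of $\bm U_0$ and $\bm Y$, and let $\bm U(t)$ have columns
\[
\bm u_j(t)=\frac{(1-t)\bm u_j+t\bm y_j}{\|(1-t)\bm u_j+t\bm y_j\|}.
\]
The denominators do not vanish, because $\langle\bm u_j,\bm y_j\rangle\ge0$. The columns are orthogonal, because $\bm u_j,\bm y_j$ are orthogonal to $\bm u_k,\bm y_k$ for $j\ne k$. Hence $\bm U(t)$ is a smooth path in $\mathcal U_{m,r}$ from $\bm U_0$ to $\bm Y$.

For $t<1$ put $s=t/(1-t)$, so that
\[
\bm u_j(t)=\frac{\bm u_j+s\bm y_j}{\sqrt{d_j}},\qquad d_j=1+2\lambda_js+s^2.
\]

\noindent\textbf{The identity.}
For each $i\in\mathcal I$ there are constants $c_{ij}\ge0$, independent of $t$, such that
\begin{equation}\label{eq:key}
f_{G,i}(\bm U(t))=\sum_{j=1}^r\frac{c_{ij}}{d_j}.
\end{equation}
Indeed, in rank one $\bm y_1$ is a multiple of $\bm x_i\in\spn(\bm B_i)$. It is therefore annihilated by the orthogonal projection $\bm I-\bm B_i\bm B_i^T$, and
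\[
f_{G,i}(\bm U(t))=\|(\bm I-\bm B_i\bm B_i^T)\bm u_1(t)\|^2
=\frac{f_{G,i}(\bm U_0)}{d_1}.
\]
Under full sampling, $\bm B_i$ is the single column $\bar{\bm x}_i=\sum_jw_j\bm y_j$, where $\sum_jw_j^2=1$. Its inner product with $\bm u_j+s\bm y_j$ is $w_j(\lambda_j+s)$, and so
\[
f_{G,i}(\bm U(t))=1-\sum_j\frac{w_j^2(\lambda_j+s)^2}{d_j}
=\sum_j\frac{w_j^2(1-\lambda_j^2)}{d_j}.
\]

\noindent\textbf{Descent.}
As a function of $t$, each $d_j$ starts at $1$, has positive derivative on $(0,1)$, and tends to infinity as $t\to1$. Sum \eqref{eq:key} over $i$. Letting $t\to1$ gives $\bm U(1)\in\mathcal U_G$, and setting $t=0$ gives $f_G(\bm U_0)=\sum_{i,j}c_{ij}$. If $\bm U_0\in\mathcal U_G$, all the $c_{ij}$ vanish and $f_G$ is zero along the path. Otherwise some $c_{ij}$ is positive, and the derivative of $f_G(\bm U(t))$ is negative on all of $(0,1)$. \hfill$\blacksquare$

\begin{remrk}
The proof also yields the columnwise statements \cite[Theorems 3 and 4]{DKM}. The only property of $\bm Y$ that we used is $\bm y_1\in\spn(\bm B_i)$ in the first scenario and $\bar{\bm x}_i\in\spn(\bm Y)$ in the second. Thus any $\bm Y\in\mathcal U_G$ can serve as the target. The derivative of \eqref{eq:key} at $t=0$ is $-2\sum_j\lambda_jc_{ij}$. When all $\lambda_j>0$, as is assumed in \cite{DKM}, this is zero if $f_{G,i}(\bm U_0)=0$ and negative otherwise.
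\end{remrk}

\subsection{The Gradient Flow}

Like the paths in \cite{DKM}, the path above depends on the unknown column space. Convergence of a search that uses only the observations is a separate question. In continuous time, it too has a short answer.

In both scenarios $\bm B_i^T\bm U$ is a single row or column, so
\begin{equation}\label{eq:trace}
f_G(\bm U)=|\mathcal I|-\tr(\bm U^T\bm M\bm U),\quad
\bm M=\sum_{i\in\mathcal I}\bm B_i\bm B_i^T.
\end{equation}
The negative gradient flow on $\mathcal U_{m,r}$ is therefore
\begin{equation}\label{eq:flow}
\dot{\bm V}=2(\bm I-\bm V\bm V^T)\bm M\bm V,\qquad \bm V(0)=\bm U_0.
\end{equation}

\begin{prop}\label{prop:flow}
In either scenario of Theorem~\ref{thm:main}, let $\bm Y\in\mathcal U_{m,r}$ span the column space of $\bm X$, and put $\delta=|\det(\bm Y^T\bm U_0)|$. If $\delta>0$, then
\[
f_G(\bm V(\tau))\le\frac{\log(1/\delta)}{2\tau}\qquad\text{for all }\tau>0.
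\]
For isotropically distributed $\bm U_0$, one has $\delta>0$ with probability one.
\end{prop}

The proof, in Appendix~\ref{app:flow}, measures progress by $\det(\bm Y^T\bm V)$. This idea is taken from \cite{PDT}, where the fully sampled problem is treated by means of the Fubini--Study distance $\arccos|\det(\bm Y^T\bm V)|$.

If the consistent column space is unique, then $\mathcal U_G=\mathcal U_F$ by Theorem~\ref{thm:closure}. By compactness, $\spn(\bm V(\tau))$ then converges to that space with probability one. We do not analyze the discrete iteration with random step sizes that is discussed after the proof of the theorem in \cite{DKM}.

\section{Conclusion}\label{sec:conclusion}

We derived the performance guarantee of Dai, Kerman and Milenkovic from one singular value decomposition and the identity \eqref{eq:key}. Since the identity holds on the entire path and for every initial point, it gives monotonicity, strictness and the equality case together. Partially sampled matrices of rank greater than one lie outside the original theorem, and we make no claim about descent paths for them.

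\appendix

\subsection{Proof of Theorem \ref{thm:closure}}\label{app:closure}

A matrix $\bm U$ belongs to $\mathcal U_{G,i}$ exactly when $\spn(\bm U)\cap\spn(\bm B_i)$ contains a unit vector $\bm b$. The vectors $\bm b\in\spn(\bm B_i)$ are those whose observed part is a multiple of $\bar{\bm x}_i$, and the multiplier is $\langle\bm b,\bar{\bm x}_i\rangle$. Hence $\bm U\in\mathcal U_{F,i}$ exactly when $\bm b$ can be chosen with $\langle\bm b,\bar{\bm x}_i\rangle\ne0$. Since $\mathcal U_{G,i}$ is closed, it contains $\overline{\mathcal U_{F,i}}$.

Conversely, let $\bm U\in\mathcal U_{G,i}\setminus\mathcal U_{F,i}$, so that $\bm b\perp\bar{\bm x}_i$. Let $\bm R_\epsilon$ rotate the plane of $\bm b$ and $\bar{\bm x}_i$ by the angle $\epsilon\in(0,\pi)$ and fix its orthogonal complement. Then $\spn(\bm R_\epsilon\bm U)$ contains $\bm b\cos\epsilon+\bar{\bm x}_i\sin\epsilon\in\spn(\bm B_i)$. Thus $\bm R_\epsilon\bm U\in\mathcal U_{F,i}$, and $\bm R_\epsilon\bm U\to\bm U$ as $\epsilon\to0$.

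For the second assertion, columns outside $\mathcal I$ impose no constraint, so $\overline{\mathcal U_F}\subset\mathcal U_G$. Under full sampling, both $\mathcal U_F$ and $\mathcal U_G$ consist of the $\bm U$ whose span contains every $\bm x_i$. In rank one, let $\bm u\in\mathcal U_G$ and let $\bm y$ span the column space of $\bm X$. For each $i\in\mathcal I$, both vectors lie in $\spn(\bm B_i)$, and $\langle\bm y,\bar{\bm x}_i\rangle\ne0$. Hence $(\bm u+\epsilon\bm y)/\|\bm u+\epsilon\bm y\|\in\mathcal U_F$ for all sufficiently small $\epsilon>0$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:flow}}\label{app:flow}

The vector field in \eqref{eq:flow} is smooth and tangent to the compact manifold $\mathcal U_{m,r}$. The flow therefore exists for all time, and $\frac{d}{d\tau}f_G(\bm V)=-\|\dot{\bm V}\|_F^2\le0$.

The matrix $\bm M$ maps $\spn(\bm Y)$ into itself: in rank one $\bm M\bm Y=|\mathcal I|\bm Y$, and under full sampling $\spn(\bm Y)$ is the range of $\bm M$. Thus $\bm Y^T\bm M=\bm A\bm Y^T$ with $\bm A=\bm Y^T\bm M\bm Y$. Since $f_G(\bm Y)=0$, equation \eqref{eq:trace} gives $\tr\bm A=|\mathcal I|$. The matrix $\bm C=\bm Y^T\bm V$ satisfies
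\[
\dot{\bm C}=2\bm A\bm C-2\bm C\,\bm V^T\bm M\bm V.
\]
Jacobi's formula $\frac{d}{d\tau}\det\bm C=\tr(\operatorname{adj}(\bm C)\dot{\bm C})$ and \eqref{eq:trace} now give
\[
\frac{d}{d\tau}\det\bm C=2f_G(\bm V)\det\bm C.
\]
The singular values of $\bm C$ are at most one, so
\begin{align*}
1\ge|\det\bm C(\tau)|
&=\delta\exp\Big(2\int_0^\tau f_G(\bm V(\sigma))\,d\sigma\Big)\\
&\ge\delta\exp\big(2\tau f_G(\bm V(\tau))\big).
\end{align*}
This is the stated bound. Finally, an isotropic $\bm U_0$ has the distribution of $\bm G(\bm G^T\bm G)^{-1/2}$, where $\bm G$ is an $m\times r$ standard Gaussian matrix. The $r\times r$ standard Gaussian matrix $\bm Y^T\bm G$ is invertible with probability one. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{CR}
E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, pp.~717--772, 2009.

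\bibitem{KMO}
R.~H. Keshavan, A.~Montanari, and S.~Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010; arXiv:0901.3150.

\bibitem{GLM}
R.~Ge, J.~D. Lee, and T.~Ma, ``Matrix completion has no spurious local minimum,'' arXiv:1605.07272, 2016.

\bibitem{YZLS}
B.~Yalcin, H.~Zhang, J.~Lavaei, and S.~Sojoudi, ``Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods,'' arXiv:2110.10279, 2021.

\bibitem{DKM}
W.~Dai, E.~Kerman, and O.~Milenkovic, ``A geometric approach to low-rank matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012. Statements and proofs are cited from arXiv:1006.2086, June 2010.

\bibitem{VBB}
L.~Venturi, A.~S. Bandeira, and J.~Bruna, ``Spurious valleys in two-layer neural network optimization landscapes,'' arXiv:1802.06384, 2018.

\bibitem{AV}
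F.~Alimisis and B.~Vandereycken, ``Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent,'' arXiv:2209.03480, 2022.

\bibitem{PDT}
R.-A. Pitaval, W.~Dai, and O.~Tirkkonen, ``Convergence of gradient descent for low-rank matrix approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{AS}
K.~Ahn and F.~Suarez, ``Riemannian perspective on matrix factorization,'' arXiv:2102.00937, 2021.

\bibitem{BG}
\AA.~Bj\"orck and G.~H. Golub, ``Numerical methods for computing angles between linear subspaces,'' \emph{Math. Comp.}, vol.~27, pp.~579--594, 1973.

\end{thebibliography}

\end{document}
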